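# A SHARP THRESHOLD FOR SELF-ADAPTIVE EXTRAGRADIENT ALGORITHMS ON STRONGLY CONVEX SETS WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on an $R$-strongly convex subset $C$ of a real Hilbert space. The operator is Lipschitz on bounded sets, has Lipschitz constant $L$ on $C$, and has norm at least $m>0$ on $C$. No monotonicity or Minty condition is assumed. Put $q=LR/m$. We prove that the inertial self-adaptive subgradient extragradient algorithm of Rehman et al., with stepsize parameter $\mu$, converges strongly if $q\le 1$ and $\mu\le 1/200$, or if $q\le 1/2$ and $\mu<1$. If its half-space is replaced by $C$, it converges for $q\le1$ and all admissible parameters. For $q<1$, the plain projection method converges globally and linearly with every constant stepsize. Both thresholds are sharp. For each $q>1/2$, the half-space algorithm can diverge when $\mu$ is close to $1$. For each $q>1$, both algorithms can diverge in $\mathbb R^3$, solutions need not exist in infinite dimensions, and deterministic algorithms need exponentially many evaluations in the dimension.

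**Keywords.** Nonmonotone variational inequality; Sharp threshold; Strong convergence; Strongly convex set; Subgradient extragradient method.

## 1. Introduction

Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and an operator $F:H\to H$, we consider the problem of finding $p\in C$ such that
$$\langle F(p),y-p\rangle\ge0,\quad\forall y\in C. \tag{VI}$$
This is the equilibrium problem for the bifunction $f(x,y)=\langle F(x),y-x\rangle$.

Building on Korpelevich [2] and Censor et al. [3], Rehman et al. [1] proposed an inertial subgradient extragradient algorithm with non-monotonic stepsizes, and proved its strong convergence for pseudomonotone problems. One of their tests, [1, Problem 4.3], has an unusual form. Its feasible set is a disc of radius $1$, and its operator has Lipschitz constant $5$ there but contains a constant term of size $10^7$. Such a term presses the iterates against a curved boundary, which may stabilize them whether or not the operator is pseudomonotone.

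The usual substitute for monotonicity is a Minty solution, that is, a point $p\in C$ with $\langle F(y),y-p\rangle\ge0$ on $C$; see [4, 5], and [6] for related conditions. The weak Minty condition only requires
$$\langle w,y-p\rangle\ge-\rho\|w\|^2,\quad \forall y\in C,\ w\in F(y)+N_C(y), \tag{1.1}$$
where $N_C$ is the normal cone. Pethick et al. [7] treated $\rho<1/(2L)$. Alacaoglu et al. [8] reached $\rho<1/L$, the widest range known to us.

Curvature of the feasible set has mainly been used in minimization. Levitin and Polyak [9] obtained linear convergence of the conditional gradient method on strongly convex sets for convex objectives whose gradient stays away from zero. Veliov and Vuong [10] and Balashov et al. [11] treated nonconvex objectives under conditions comparing the size of the gradient with $LR$. A general variational inequality, however, has no objective function to decrease.

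This leads to the following question. *How large must the operator be, relative to its Lipschitz constant and the curvature of $C$, for the algorithm of [1] to converge without any monotonicity?*

Let $q=LR/m$, under conditions (A1)–(A3) below. Our contributions are as follows.

- The algorithm of [1] converges strongly if $q\le1$ and $\mu\le1/200$, or if $q\le1/2$ and $\mu<1$ (Theorem 3.2).
- With its half-space replaced by $C$, it converges for $q\le1$ and all admissible parameters (Theorem 3.1). For $q<1$, the projection method has finite length and an explicit global rate for arbitrary positive stepsizes (Theorem 3.3).
- The constant $1$ cannot be increased, and $1/2$ is the best constant valid for all $\mu<1$ in the half-space algorithm (Theorems 4.1 and 4.2). Thus some restriction on $\mu$ is necessary. We do not claim that $1/200$ is optimal.

The case $q\le1/2$ is easy, because the solution is then a Minty solution. For $1/2<q\le1$ there may be no Minty solution, and near $q=1$ even (1.1) can fail for every $\rho\le1/L$. We replace Fejér monotonicity by a trapping argument with balls orthogonal to a supporting sphere of $C$. It uses asymptotic radii in the sense of Edelstein [12] and a relative error condition of the type introduced by Solodov and Svaiter [13].

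Section 2 collects the assumptions and auxiliary facts. Section 3 contains the convergence theorems. Section 4 gives examples and proves sharpness.

## 2. Preliminaries

We assume the following throughout.

**(A1)** $C$ is nonempty, bounded, closed, convex and $R$-strongly convex, that is,
$$\langle w,y-x\rangle\ge\frac{\|w\|}{2R}\|y-x\|^2,\quad\forall x,y\in C,\ w\in N_C(y). \tag{2.1}$$

**(A2)** $F$ is Lipschitz on bounded subsets of $H$, and $L$ is a Lipschitz constant of $F$ on $C$.

**(A3)** $m:=\inf_{x\in C}\|F(x)\|>0$.

For a unit normal $\nu$ at $y$, (2.1) says that $C$ lies in the closed ball of radius $R$ centred at $y-R\nu$. Intersections of balls of radius $R$ have this property; see [14].

We put $q=LR/m$. Replacing $C$ by $C/R$ and $F$ by $F(R\,\cdot)/R$ preserves $q$ and only rescales the algorithms below. **In all proofs we therefore take $R=1$.** Then $C$ lies in a unit ball.

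Let $\angle(v,w)\in[0,\pi]$ be the angle between two nonzero vectors. For a unit vector $v$, let $s(v)$ be the maximizer of $\langle v,\cdot\rangle$ on $C$, which is unique by (2.1). Put
$$\eta_v(x)=1+\langle v,x-s(v)\rangle\quad(x\in H),\qquad e(x)=-\frac{F(x)}{\|F(x)\|}\quad(x\in C).$$

**Lemma 2.1.** [15] *Let $T$ be a self-map of a nonempty complete metric space with $d(Tx,Ty)\le\psi(d(x,y))$, where $\psi$ is continuous and $\psi(t)<t$ for $t>0$. Then $T$ has exactly one fixed point.*

The next result is used only in Theorem 4.2(c).

**Lemma 2.2.** [16] *There are constants $\Lambda,\epsilon_0,c_0>0$ with the following property. Let $N$ be large, and give $K=[0,N^{-1/2}]^N$ the Euclidean norm. Any deterministic algorithm that finds $k\in K$ with $\|Tk-k\|\le\epsilon_0$ for every $\Lambda$-Lipschitz map $T:K\to K$ needs at least $2^{c_0N}$ evaluations of $T$ in the worst case.*

For $q<1$, the contraction argument in the next lemma is familiar from conditional gradient methods; compare [11].

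**Lemma 2.3.** *Let $R=1$ and $q\le1$. Then*
$$\angle(e(x),e(y))\le q\|x-y\|,\quad\forall x,y\in C. \tag{2.2}$$
*Problem (VI) has a unique solution $p$, and $p=s(e(p))$. Moreover, for $y\in C$ and $d=\|y-p\|$,*
$$\langle e(y),p-y\rangle\ge \tfrac12d^2-2d\sin(qd/2). \tag{2.3}$$

*Proof.* The projection onto the ball of radius $m$ about the origin is nonexpansive, so $e$ is $q$-Lipschitz on $C$. It maps the segment $[x,y]$ to a curve on the unit sphere of length at most $q\|x-y\|$. This proves (2.2).

Adding (2.1) at $s(v)$ and at $s(v')$ gives $\|s(v)-s(v')\|\le\|v-v'\|$. Hence
$$\|s(e(x))-s(e(y))\|\le\|e(x)-e(y)\|\le2\sin(q\|x-y\|/2). \tag{2.4}$$
The solutions of (VI) are the fixed points of $s\circ e$, so Lemma 2.1 gives existence and uniqueness. Finally, $\langle e(p),p-y\rangle\ge d^2/2$ by (2.1), and (2.3) follows from (2.4). □

## 3. Main Results

The following algorithm has two versions. The *half-space version* is the algorithm of [1], in the form given for (VI) in [1, Corollary 3.1].

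**Algorithm 3.1.**

***Step 0:*** Take $u_0,u_1\in C$, $\alpha\ge0$, $\zeta_1>0$ and $\mu\in(0,1)$. Take sequences $\varphi_n\ge0$, $\beta_n\in(0,1)$ and $\varepsilon_n>0$ with
$$\sum\varphi_n<\infty,\qquad \beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\varepsilon_n/\beta_n\to0.$$

***Step 1:*** Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|u_n-u_{n-1}\|\le\varepsilon_n$, and put
$$\chi_n=(1-\beta_n)\big[u_n+\alpha_n(u_n-u_{n-1})\big].$$

***Step 2:*** Put $y_n=P_C(\chi_n-\zeta_nF(\chi_n))$.

***Step 3:*** Put $u_{n+1}=P_{D_n}(\chi_n-\zeta_nF(y_n))$. In the *half-space version*,
$$D_n=\{x\in H:\langle\chi_n-\zeta_nF(\chi_n)-y_n,x-y_n\rangle\le0\}.$$
In the *two-projection version*, $D_n=C$.

***Step 4:*** Let $a_n=\|\chi_n-y_n\|$, $b_n=\|u_{n+1}-y_n\|$ and $\Delta_n=\langle F(\chi_n)-F(y_n),u_{n+1}-y_n\rangle$. Put
$$\zeta_{n+1}=\begin{cases}\min\Big\{\zeta_n+\varphi_n,\ \dfrac{\mu(a_n^2+b_n^2)}{2\Delta_n}\Big\}&\text{if }\Delta_n>0,\\[4pt] \zeta_n+\varphi_n&\text{otherwise.}\end{cases}$$

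We omit the stopping test $\chi_n=y_n$, which can only be met at a solution.

**Lemma 3.1.** *In both versions, $\{u_n\}$ is bounded, $\chi_n-u_n\to0$, and $0<\inf\zeta_n\le\sup\zeta_n<\infty$. For each $r>\sqrt{\mu/(2-\mu)}$, we have $b_n\le ra_n$ for all large $n$.*

*Proof.* We may assume $r<1$. In both versions $C\subset D_n$ and $y_n=P_{D_n}(\chi_n-\zeta_nF(\chi_n))$. Since $P_{D_n}$ is firmly nonexpansive, $b_n^2\le\zeta_n\Delta_n$.

Let $J=\{n:b_n>ra_n\}$. For $n\in J$ we obtain $\zeta_{n+1}\le\kappa\zeta_n$, where $\kappa=\mu(1+r^{-2})/2<1$. For all $n$ we have $\zeta_{n+1}\le\zeta_n+\varphi_n$. Thus $\{\zeta_n\}$ is bounded, and
$$(1-\kappa)\sum_{n\in J}\zeta_n\le\zeta_1+\sum_n\varphi_n<\infty. \tag{3.1}$$

Fix $z\in C$, and put
$$K=\|z\|+\sup_n\frac{\varepsilon_n}{\beta_n}+\frac4{1-r},\qquad M_n=\max\{\|u_n-z\|,K\}.$$
Then $\|\chi_n-z\|\le(1-\beta_n)\|u_n-z\|+\beta_nK\le M_n$. If $n\notin J$, then
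$$\|u_{n+1}-z\|\le ra_n+2\le rM_n+4\le M_n.$$
If $n\in J$, then $\|u_{n+1}-z\|\le M_n+\zeta_n\sup_C\|F\|$. By (3.1), $\{u_n\}$ is bounded, and so $\chi_n-u_n\to0$.

Let $L'>0$ be a Lipschitz constant of $F$ on a ball containing all $\chi_n$ and $y_n$. Then $2\Delta_n\le L'(a_n^2+b_n^2)$, so $\zeta_n\ge\min\{\zeta_1,\mu/L'\}$. Now (3.1) shows that $J$ is finite. □

We next introduce the trapping balls. For a unit vector $v$ and $\theta\in[0,\pi/2)$, put $\lambda=\sec\theta-1$ and
$$c=c(v,\theta)=s(v)+\lambda v,\qquad Q(x)=\|x-c\|^2-\tan^2\theta=\|x-s(v)\|^2-2\lambda\eta_v(x).$$
For $\theta>0$, the sphere $\{Q=0\}$ is orthogonal to the unit sphere that supports $C$ at $s(v)$. The sets $\{Q\le0\}$ are the hyperbolic balls about $s(v)$ in the Poincaré half-space $\{\eta_v>0\}$.

**Lemma 3.2.** *Let $y\in C$.*

(i) *For $w\in N_C(y)$, we have $\langle w,v\rangle\le\|w\|\eta_v(y)$ and $2\langle w,y-c\rangle\ge\|w\|Q(y)$.*

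(ii) *For each unit vector $g$, we have $\langle g,c-y\rangle\ge\langle g,v\rangle\sec\theta-1$.*

(iii) *The point $c^*=s(v)-(1-\cos\theta)v$ satisfies $\|y-c^*\|\le\cos\theta\,\|y-c\|$.*

*Proof.* (i) We may assume $\|w\|=1$. By (2.1), $\|s(v)-y+w\|\le1$. Taking the inner product with $v$ gives the first inequality. Together with (2.1), it yields
$$2\langle w,y-c\rangle=2\langle w,y-s(v)\rangle-2\lambda\langle w,v\rangle\ge Q(y).$$

(ii) Put $o=s(v)-v$. Then $c-o=v\sec\theta$ and $\|y-o\|\le1$, which gives the claim.

(iii) Since $c^*-o=v\cos\theta$, expansion gives
$$\|y-c^*\|^2-\cos^2\theta\,\|y-c\|^2=\sin^2\theta\,(\|y-o\|^2-1)\le0.\qquad\square$$

Put $\omega(d)=2d\,(d-2\sin(d/2))$. This function is continuous and increasing, and it is positive for $d>0$.

**Lemma 3.3.** *Let $x\in H$, $y\in C$, $w\in N_C(y)$, $t>0$ and $\|g\|=1$. Put*
$$x^+=x+tg-w,\qquad a=\|x-y\|,\qquad b=\|x^+-y\|.$$

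(i) *If $\angle(g,v)\le\theta'<\theta$ and $Q(y)\ge0$, then*
$$Q(x^+)\le Q(x)-a^2+b^2-2t\delta,\qquad\text{where }\delta=\frac{\cos\theta'}{\cos\theta}-1>0.$$

(ii) *If $q\le1$, $v=e(p)$ and $g=e(y)$, then*
$$Q(x^+)\le Q(x)-a^2+b^2+(a+b)|Q(y)|-t\,\omega(\|y-p\|).$$

(iii) *If $q\le1/2$ and $g=e(y)$, then*
$$\|x^+-p\|^2\le\|x-p\|^2-a^2+b^2-2t\,\omega(\|y-p\|/2).$$

*Proof.* For every $c\in H$,
$$\|x^+-c\|^2=\|x-c\|^2-a^2+b^2-2t\langle g,c-y\rangle-2\langle w,y-c\rangle. \tag{3.2}$$
Part (i) follows from Lemma 3.2(i),(ii). Part (iii) follows from (2.3) on taking $c=p$.

For (ii), let $d=\|y-p\|$. Since $s(v)=p$, (2.1) and (2.4) give
$$\eta_v(y)\le1-d^2/2\le\langle g,v\rangle.$$
Hence, by (2.3),
$$2\langle g,c-y\rangle+Q(y)=2\langle g,p-y\rangle+d^2+2\lambda\big(\langle g,v\rangle-\eta_v(y)\big)\ge\omega(d).$$
Inserting this and Lemma 3.2(i) in (3.2), we obtain
$$Q(x^+)\le Q(x)-a^2+b^2+(t-\|w\|)Q(y)-t\omega(d).$$
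Finally, $\big|t-\|w\|\big|\le\|tg-w\|=\|x^+-x\|\le a+b$. □

**Theorem 3.1.** *Assume (A1)–(A3) and $q\le1$. For all parameters allowed in Step 0, the two-projection version of Algorithm 3.1 converges strongly to the unique solution $p$ of (VI).*

*Proof.* Let $t_0=m\inf\zeta_n>0$. By Lemma 3.1 and (A2), there are $t_n,t_n'\ge t_0$ and points $\chi_n'$ with $\chi_n'-u_n\to0$ such that
$$y_n=P_C(\chi_n'+t_n'e(u_n)),\qquad u_{n+1}=P_C(\chi_n+t_ne(y_n)).$$
Define
$$\varrho=\inf_{z\in H}\limsup_{n\to\infty}\max\{\|u_n-z\|,\|y_n-z\|\}\le1.$$
Since $P_C$ is nonexpansive, the infimum may be taken over $z\in C$.

Let $\varrho<\theta'<\theta<\pi/2$. Choose $z\in C$ for which the upper limit is less than $\theta'$, and take $v=e(z)$. By (2.2), both $e(u_n)$ and $e(y_n)$ eventually make an angle at most $\theta'$ with $v$.

Apply Lemma 3.3(i) to each of the two projections, with $y=x^+$ equal to the projected point. Since $Q$ is Lipschitz on bounded sets, we obtain for all large $n$
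$$\max\{Q(y_n),Q(u_{n+1})\}\le\max\{0,\ Q(u_n)-t_0\delta\}.$$
Thus $Q(u_n)\le0$ and $Q(y_n)\le0$ eventually. By Lemma 3.2(iii), both points then lie within $\sin\theta$ of $c^*$. Hence $\varrho\le\sin\theta$.

Letting $\theta\downarrow\varrho$ gives $\varrho\le\sin\varrho$, so $\varrho=0$. Therefore $\{u_n\}$ and $\{y_n\}$ are Cauchy sequences with a common limit $\bar u$. For a cluster point $\zeta>0$ of $\{\zeta_n\}$, Step 2 gives $\bar u=P_C(\bar u-\zeta F(\bar u))$. Thus $\bar u=p$. □

**Remark 3.1.** The proof uses only that $\chi_n-u_n\to0$ and that the stepsizes stay in a compact subset of $(0,\infty)$. It also works when $u_{n+1}=y_n$. For $q\le1$, it therefore covers Korpelevich's method and the projection method with any constant stepsize, however large.

In the half-space version the iterates can leave $C$, and the argument above traps them only up to an error. Lemma 3.3(ii) will remove this error.

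**Theorem 3.2.** *Assume (A1)–(A3) and one of the following conditions:*

(a) *$q\le1/2$ and $\mu\in(0,1)$;*

(b) *$q\le1$ and $\mu\le1/200$.*

*Then, for all other parameters allowed in Step 0, the half-space version of Algorithm 3.1 converges strongly to the unique solution $p$ of (VI).*

*Proof.* Every normal vector of $D_n$ belongs to $N_C(y_n)$. Hence
$$u_{n+1}=\chi_n+t_ne(y_n)-w_n,\qquad w_n\in N_C(y_n),\qquad t_n=\zeta_n\|F(y_n)\|\ge t_0>0.$$
So Lemma 3.3 applies with $(x,y,x^+)=(\chi_n,y_n,u_{n+1})$. By Lemma 3.1, $b_n\le ra_n$ eventually, for some $r<1$. In case (b) we take $r=0.051$, which exceeds $399^{-1/2}$.

Given $c\in H$, call a subsequence *extremal* if $\|u_{n+1}-c\|$ tends along it to $\limsup_k\|u_k-c\|$. Since $\chi_n-u_n\to0$, along an extremal subsequence we have
$$\liminf\big(\|u_{n+1}-c\|^2-\|\chi_n-c\|^2\big)\ge0. \tag{3.3}$$

In case (a), take $c=p$. By (3.3) and Lemma 3.3(iii), $a_n\to0$ and $y_n\to p$ along an extremal subsequence. Then $u_{n+1}\to p$ along it, so $\limsup\|u_n-p\|=0$.

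Now consider case (b). Lemma 3.3(i) and (3.3) give the following fact for $c=c(v,\theta)$.

$(*)$ *If $\limsup\angle(e(y_n),v)<\theta$, then $Q(y_n)<0$ for all large $n$ in any extremal subsequence.*

**Claim 1.** $\limsup\|y_n-p\|<1.44$ and $\bar b:=\limsup b_n<0.1$.

Define
$$\varrho=\inf_{z\in H}\limsup_{n\to\infty}\max\{\|y_n-z\|,\|p-z\|\}\le1.$$
From $a_{n+1}\le\|\chi_{n+1}-u_{n+1}\|+b_n+\|y_n-y_{n+1}\|$ we obtain $\bar b\le r(\bar b+2\varrho)$. Thus
$$\bar b\le\frac{2r}{1-r}\,\varrho\le0.108\,\varrho. \tag{3.4}$$

Let $\varrho<\theta<\pi/2$. Choose $z\in C$ for which the upper limit defining $\varrho$ is less than $\theta$, and take $v=e(z)$. By (2.2) and $(*)$,
$$\limsup\|\chi_n-c\|=\limsup\|u_n-c\|\le\tan\theta+\bar b.$$

For large $n$, either $\|y_n-c\|<\tan\theta$, or Lemma 3.3(i) gives
$$\|u_{n+1}-c\|^2+(r^{-2}-1)b_n^2\le\|\chi_n-c\|^2.$$
In the second case, the Cauchy–Schwarz inequality yields
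$$\|y_n-c\|\le\|u_{n+1}-c\|+b_n\le\frac{\|\chi_n-c\|}{\sqrt{1-r^2}}.$$
Moreover, $e(p)\in N_C(p)$ and $\angle(e(p),v)<\theta$. Lemma 3.2(i),(ii) then give $Q(p)\le2\langle e(p),p-c\rangle<0$, that is, $\|p-c\|<\tan\theta$.

By Lemma 3.2(iii), these bounds imply $\varrho\sqrt{1-r^2}\le\sin\theta+\bar b\cos\theta$. Let $\theta\downarrow\varrho$ and use (3.4). If $\varrho>0$, we obtain
$$0.998<\sqrt{1-r^2}\le\frac{\sin\varrho}{\varrho}+0.108\cos\varrho.$$
The right side decreases on $(0,1]$. At $\varrho=0.72$ it is less than $0.916+0.108\cdot0.752<0.998$. Hence $\varrho<0.72$. Claim 1 follows from $\limsup\|y_n-p\|\le2\varrho$ and (3.4).

**Claim 2.** $u_n\to p$.

Now take $v=e(p)$, and consider the continuous function
$$X(\theta)=\limsup_{n\to\infty}\|u_n-c(v,\theta)\|-\tan\theta,\qquad0\le\theta\le1.44.$$
Suppose that $X(0)=\limsup\|u_n-p\|>0$. Then either $X(\theta)=0$ for some $\theta\in(0,1.44]$, or $X(\theta)>0$ for $\theta=1.44$. Fix such a $\theta$, and an extremal subsequence for $c=c(v,\theta)$. Along this subsequence,
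$$\big|\,\|y_n-c\|-\tan\theta\,\big|\le b_n+o(1).$$
In the first case, this holds because $\|u_{n+1}-c\|\to\tan\theta$. In the second case, Claim 1, (2.2) and $(*)$ give $\|y_n-c\|<\tan\theta<\|u_{n+1}-c\|$ eventually.

Consequently $|Q(y_n)|\le b_n(2\tan\theta+b_n)+o(1)$. Since $\tan1.44<7.7$ and $\bar b<0.1$, we eventually have
$$b_n(1+2\tan\theta+b_n)\le16.5\,ra_n\le0.85\,a_n.$$
Lemma 3.3(ii) now gives, along the subsequence,
$$\begin{aligned}Q(u_{n+1})-Q(\chi_n)&\le-(a_n+b_n)\big[a_n-b_n(1+2\tan\theta+b_n)\big]-t_0\,\omega(\|y_n-p\|)+o(1)\\&\le-0.15\,a_n^2-t_0\,\omega(\|y_n-p\|)+o(1).\end{aligned}$$
By (3.3), $a_n\to0$ and $y_n\to p$ along it, and hence $u_{n+1}\to p$ along it. Therefore
$$X(\theta)=\|p-c\|-\tan\theta=\sec\theta-1-\tan\theta<0.$$
This contradicts the choice of $\theta$. □

Strictly below the threshold, the projection method admits explicit global bounds.

**Theorem 3.3.** *Assume (A1)–(A3) and $q<1$. Let $x_1\in C$ and $x_{n+1}=P_C(x_n-\zeta_nF(x_n))$, with arbitrary $\zeta_n>0$. Then*
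$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|\le\frac{\pi R}{1-q},\qquad\|x_{n+1}-p\|\le\frac{\pi R}{1-q}\prod_{k=1}^n\frac{\pi+\zeta_kL}{\pi+\zeta_km/R}.$$

*Proof.* Let $x\in C$, $\|v\|=1$ and $o=s(v)-v$. Then $\eta_v(x)=\langle v,x-o\rangle\in[-1,1]$, so we may define $\Theta(x,v)=\arccos\eta_v(x)$.

For another unit vector $v'$, the inequality $\|s(v')-o\|\le1$ gives $\eta_{v'}(x)\ge\langle v',x-o\rangle$. Complete $x-o$ to a unit vector of $H\oplus\mathbb R$. The triangle inequality for angles then gives
$$\Theta(x,v')\le\Theta(x,v)+\angle(v,v'). \tag{3.5}$$

Put $\Theta_n=\Theta(x_n,e(x_n))$. Fix $n$, and write
$$v=e(x_n),\quad t=\zeta_n\|F(x_n)\|,\quad h=x_{n+1}-x_n,\quad\Theta'=\Theta(x_{n+1},v).$$
Then $w:=tv-h\in N_C(x_{n+1})$ and $\cos\Theta'-\cos\Theta_n=\langle v,h\rangle$. If $h=0$, then $x_n=p$ and $\Theta_n=\Theta_{n+1}=0$. Assume $h\ne0$. We show that
$$\Theta'+\|h\|\le\Theta_n,\qquad\Theta'\le\pi\|h\|/t. \tag{3.6}$$

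If $w=0$, both inequalities follow from $\langle v,h\rangle=\|h\|=t$.

If $w\neq0$, write $\|h\|=2\sin\gamma$ with $\gamma\in(0,\pi/2]$. By (2.1), $\angle(w,h)\le\pi/2-\gamma$. By Lemma 3.2(i), $\Theta'\le\angle(w,v)$. Since $v$ is a positive combination of $w$ and $h$,
$$\angle(v,h)=\angle(w,h)-\angle(w,v)\le\pi/2-\gamma-\Theta'.$$
In particular $\Theta'+2\gamma\le\pi$, and
$$\cos\Theta'-\cos\Theta_n\ge2\sin\gamma\,\sin(\Theta'+\gamma)=\cos\Theta'-\cos(\Theta'+2\gamma).$$
Thus $\Theta_n\ge\Theta'+2\gamma\ge\Theta'+\|h\|$. Also $\angle(w,v)\le\pi/2$ and $t\sin\angle(w,v)\le\|h\|$, which gives the second inequality in (3.6).

By (3.5) and (2.2), $\Theta_{n+1}\le\Theta'+q\|h\|$. Combining this with (3.6) and $t\ge\zeta_nm$, we obtain
$$\Theta_{n+1}\le\Theta_n-(1-q)\|h\|,\qquad\Theta_{n+1}\le\frac{\pi+qt}{\pi+t}\,\Theta_n\le\frac{\pi+\zeta_nL}{\pi+\zeta_nm}\,\Theta_n.$$
Finally, (2.4) and (2.1) give
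$$(1-q)\|x_n-p\|\le\|x_n-s(v)\|\le\sqrt{2(1-\cos\Theta_n)}\le\Theta_n.$$
Since $\Theta_1\le\pi$, both assertions follow. □

## 4. Examples and Sharpness

We first return to the motivating test problem and compare our condition with (1.1). We then show that both thresholds are sharp.

**Problem 4.1.** In [1, Problem 4.3], $C$ is the unit disc centred at $(2,2)$, and
$$F(u)=\big(0.5u_1u_2-2u_2-K,\ -4u_1-0.1u_2^2-K\big),\qquad K=10^7.$$
For every $K\ge0$ we may take $L=5$, and $m^2\ge(K+0.5)^2+(K+4.1)^2$. Thus $q\le1$ already for $K\ge1$, and $q\le1/2$ for $K\ge5$.

For $K=10^7$, Theorem 3.2(a) still applies after adding any operator whose norm and Lipschitz constant are at most $10^6$. Convergence in this test therefore does not depend on pseudomonotonicity.

**Problem 4.2.** Let $C$ be the unit disc centred at the origin, and put
$$F(x)=-(\sin\psi(x),\cos\psi(x)),\qquad\psi(x)=0.99\,(x_1+\tfrac12)-\tfrac\pi6.$$
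Then $m=1$, $q=L=0.99$, and the unique solution is $p=(-1/2,\sqrt3/2)$. Take $y=(1/2,\sqrt3/2)$ and $w=F(y)+0.8y\in F(y)+N_C(y)$. Then
$$\langle w,y-p\rangle=0.4-\sin(0.99-\tfrac\pi6)<-0.049,\qquad\|w\|^2=1.64-1.6\cos(\tfrac\pi3-0.99)<0.043.$$
Hence (1.1) fails for every $\rho\le1.1/L$, while Theorems 3.1, 3.2(b) and 3.3 apply.

**Theorem 4.1.** *For every $q\in(1/2,1]$, there are a problem on a unit ball of $\mathbb R^3$ and a number $\mu_q<1$ with the following properties. The operator is globally $q$-Lipschitz, $m=1$, and there is no Minty solution. For a suitable admissible choice of the other parameters, the half-space version of Algorithm 3.1 diverges for every $\mu\in[\mu_q,1)$.*

*Proof.* We construct an attracting cycle of length three. Write $x=(x',x_3)$ and $G=-F$. On the unit ball $C$ put $G(x)=(qx',1)$. The unique solution is $p=(0,0,1)$.

Since $q>1/2$, there are $d,h>0$ with
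$$d^2+h^2<1<qd^2+h.$$
The point $y=(d,0,h)$ satisfies $\langle F(y),y-p\rangle<0$. Every Minty solution solves (VI), so there is none.

*The cycle.* For small $\vartheta>0$, put $\sigma=(3\tan\vartheta-q\sin\vartheta)/(2q)$ and
$$y^1=(d,\sigma,h),\quad y^2=(-d,\sigma,h),\quad y^3=(0,\sin\vartheta,\cos\vartheta),\quad g_i=G(y^i).$$
Then $g_1+g_2+g_3=3y^3/\cos\vartheta$. The vectors $g_1,g_2,y^3$ are linearly independent, because $d\ne0$ and $q\sigma>\tan\vartheta$. Fix $\vartheta\le\pi/6$ so small that $y^1,y^2\in\operatorname{int}C$ and
$$S:=\langle g_1,y^1-y^3\rangle+\langle g_2,y^2-y^3\rangle>0.$$
This is possible because $S\to2(qd^2+h-1)$ as $\vartheta\to0$.

For $\zeta>0$, put $x^2=x^1+\zeta g_1$, $x^3=x^2+\zeta g_2$ and $x^4=x^1$. Here $x^1$ is the unique solution of the linear system
$$\langle y^3,x^1\rangle=1,\qquad\langle g_i,x^i\rangle=\langle g_i,y^i\rangle-\frac S3-\frac\zeta2\|g_i\|^2\quad(i=1,2).$$
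The last two equations say that
$$\|x^i-y^i\|^2-\|x^{i+1}-y^i\|^2=2\zeta S/3>0 \tag{4.1}$$
for $i=1,2$. The left sides for $i=1,2,3$ sum to $2\zeta S$, so (4.1) also holds for $i=3$.

*The operator outside $C$.* As $\zeta\to\infty$, we have $x^i=\zeta\xi^i+O(1)$, where the $\xi^i$ are distinct. By (4.1) they have equal norms, so they are nonzero. On the unit ball $U_i$ about $x^i$, define $G(x)=(Y_i(x)-x)/\zeta$, where
$$Y_1(x)=y^1-\frac{((x-x^1)',0)}{q\zeta},\qquad Y_2(x)=y^2,\qquad Y_3(x)=2y^3.$$
The values of $G$ on $C,U_1,U_2,U_3$ are $O(1)$. These four sets are at mutual distances of order $\zeta$, and $G$ has Lipschitz constant $O(1/\zeta)$ on each $U_i$. Fix $\zeta$ so large that $G$ is $q$-Lipschitz on their union. Kirszbraun's theorem extends it to $\mathbb R^3$ with the same constant.

*Stability.* Perform Steps 2 and 3 with stepsize $\zeta$ from $\chi=x^i+w$, where $w$ is small. For $i=1,2$, we have $y=Y_i(\chi)\in\operatorname{int}C$ and $D_n=\mathbb R^3$. For $i=3$, we have $y=y^3$ and $D_n=\{x:\langle y^3,x\rangle\le1\}$. The resulting point is $u=x^{i+1}+A_iw$, where
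$$A_1w=(0,0,w_3),\qquad A_2w=w,\qquad A_3w=w-\langle w,y^3\rangle y^3.$$
These maps satisfy $\|A_i\|\le1$ and $\|A_3A_2A_1\|=\sin\vartheta\le1/2$.

In each case the normal vectors are zero or orthogonal to $u-y$, so $\zeta\Delta=b^2$. By (4.1), there is $r<1$ such that $b\le ra$ for all sufficiently small $w$. Take $\zeta_1=\zeta$, $\varphi_n=0$ and $\mu\ge\mu_q:=2r^2/(1+r^2)$. Then Step 4 keeps the stepsize equal to $\zeta$ near the cycle.

Finally, take $\alpha=0$. By translating the problem, we may let Step 1 shrink towards the point $2x^1$ instead of the origin:
$$\chi_n=u_n+\beta_n(2x^1-u_n).$$
Start at the centre of $C$ with $\beta_1=1/2$, so that $\chi_1=x^1$. Put $\beta_n=\epsilon/n$ for $n\ge2$. Near the cycle, Step 1 moves a point by at most $K\epsilon$, where $K$ is independent of $\epsilon$.

If $\epsilon$ is small, induction shows that $\chi_n$ is within $6K\epsilon$ of $x^1$ at the start of each period, and within $8K\epsilon$ of the corresponding $x^i$ at every step. Hence $\{u_n\}$ diverges. □

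**Theorem 4.2.** *Let $\bar q>1$. Among problems on the unit ball with a globally Lipschitz operator and $q\le\bar q$, the following hold.*

(a) *For $\alpha=0$ and any admissible $\mu,\zeta_1,\{\varphi_n\},\{\beta_n\}$, there is a problem in $\mathbb R^3$ with a unique solution on which both versions of Algorithm 3.1 diverge from every $u_1\in C$ outside one line.*

(b) *There is a problem in $\ell^2\oplus\mathbb R$ with no solution.*

(c) *There is $\epsilon>0$, depending only on $\bar q$, with the following property. For large $N$, any deterministic algorithm that finds $x\in C$ with $\max_{y\in C}\langle F(x),x-y\rangle\le\epsilon$ for every such problem in $\mathbb R^{N+1}$ with $m=1$ needs at least $2^{c_0N}$ evaluations of $F$ in the worst case.*

*Proof.* We may assume $\bar q\le2$. Let $H=H'\oplus\mathbb R$, and let $x'$ denote the component of $x$ in $H'$. For an $\ell$-Lipschitz map $h:H'\to H'$ with $\|h\|\le\delta<1$, put
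$$F(x)=-m\Big(h(x'),\sqrt{1-\|h(x')\|^2}\Big).$$
Then $\|F\|\equiv m$, and we may take $q=\ell/\sqrt{1-\delta^2}$. A point solves (VI) exactly when $x=e(x)$. Thus solutions correspond to fixed points of $h$.

(a) Identify $H'$ with the complex plane. Choose a nonreal number $M$ with $|M|<\bar q$ and $\operatorname{Re}M^2>\operatorname{Re}M>1$. Let $h$ be $M$ times the projection onto a disc about $0$, so small that $q\le\bar q$. The only solution is $p=(0,1)$.

Choose $m$ with $m(\zeta_1+\sum\varphi_n)\le1/10$, and put $t_n=m\zeta_n\le1/10$. In both versions,
$$b_n\le a_n/5,\qquad a_n\le\operatorname{dist}(\chi_n,C)+t_n,\qquad\operatorname{dist}(\chi_{n+1},C)\le b_n.$$
By induction, $\operatorname{dist}(\chi_n,C)\le1/10$. Since $|h(z)|\le2|z|$, we also have $|y_n'|\le1.2|\chi_n'|$.

In the half-space version, $u_{n+1}'=\chi_n'+t_nh(y_n')-\tau_ny_n'$ with $0\le\tau_n\le1/5$. In the two-projection version, $u'_{n+1}$ is a positive multiple of $\chi_n'+t_nh(y_n')$. In both cases, $u_n'\ne0$ implies $u_{n+1}'\ne0$.

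Suppose that $u_1'\neq0$ and that $\{u_n\}$ converges. Then $\frac45a_n\le\|u_{n+1}-\chi_n\|\to0$, so the limit is $p$. It follows that
$$\frac{y_n'}{\chi_n'}=k_n+o(1),\qquad k_n=\frac{1+t_nM}{1+t_n},$$
and that $\tau_n-t_n\to0$ in the half-space version. Up to $o(1)$, the ratio $u_{n+1}'/u_n'$ in the two versions is therefore, respectively,
$$1+t_n(M-1)k_n\qquad\text{or}\qquad\frac{1+t_nMk_n}{1+t_n}.$$
By the choice of $M$, and since $\inf t_n>0$, both real parts are bounded below by a constant greater than $1$. This contradicts $0\ne u_n'\to0$.

For (b) and (c), let $K$ be a closed convex subset of the unit ball of $H'$, and let $T:K\to K$ be $\Lambda$-Lipschitz. Choose $\tau,\delta\in(0,1)$ with $1+\tau\Lambda\le\bar q\sqrt{1-\delta^2}$. Take $m=1$ and
$$h(x')=\delta\big[(1-\tau)k+\tau Tk\big],\qquad k=P_K(x'/\delta).$$
Then $q\le\bar q$, and one evaluation of $F$ requires one evaluation of $T$. Since $h(x')/\delta\in K$ and $P_K$ is nonexpansive, every $x\in C$ satisfies
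$$\max_{y\in C}\langle F(x),x-y\rangle=1-\langle e(x),x\rangle\ge\tfrac12\|h(x')-x'\|^2\ge\tfrac12\delta^2\tau^2\|Tk-k\|^2. \tag{4.2}$$

For (b), let $K$ be the unit ball of $\ell^2$, and use the classical Lipschitz map $Tz=(1-\|z\|,z_1,z_2,\dots)$; see [17]. It has no fixed point, so (4.2) excludes a solution.

Part (c) follows from (4.2) and Lemma 2.2, with $\epsilon=\delta^2\tau^2\epsilon_0^2/2$. □

Let $q^*(\mu)$ be the supremum of the numbers $\bar q$ such that Algorithm 3.1, with parameter $\mu$, converges to a solution of every problem satisfying (A1)–(A3) and $q\le\bar q$, for all admissible choices of the other parameters. Theorems 3.1, 3.2, 4.1 and 4.2 give the following result.

**Corollary 4.1.** *For the two-projection version, $q^*(\mu)=1$ for all $\mu\in(0,1)$. For the half-space version,*
$$q^*(\mu)=1\quad(0<\mu\le1/200),\qquad\tfrac12\le q^*(\mu)\le1\quad(0<\mu<1),\qquad\lim_{\mu\uparrow1}q^*(\mu)=\tfrac12.$$

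The exact half-space threshold for $1/200<\mu<1$, which includes the values $0.33$ and $0.40$ used in [1], is not determined here.
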